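# Multi-tenant GP-UCB Revisited: A Correction and a Short Proof of the Greedy Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound that Li, Zhong, Liu, Wu, and Zhang state for Greedy, the multi-tenant scheduler of `ease.ml`. The theorem cannot be proved verbatim, because it is false as printed: one lucky observation can starve a user for the whole horizon. We make three amendments and show by counterexample that none can be omitted. For the amended statement we prove the printed inequality, with the printed constant and confidence level, for arbitrary costs and an arbitrary rule for choosing among candidate users. The proof consists of one single-tenant lemma, one summation by parts, and Cauchy–Schwarz. We also bound the regret of the original scheduler.

## 1. Introduction

In multi-tenant model selection, $n$ users share one device. Each round trains one model for one user, while the others accumulate regret on the models they last tried. Li et al. [5] let every user run GP-UCB [7] and serve a user whose *score*, an estimate of her regret, is at least the average. Their main result, Theorem 3, asserts that with probability at least $1-\delta$,

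$$R_T\le n\sqrt T\,\sqrt{\sum_{i=1}^n I_i},\tag{1}$$

where $I_i$ is a multiple of the information gained about user $i$. All references to [5] are to the arXiv version of August 2017.

**Motivating Example.** The score in [5] is an upper confidence bound minus the latest observation. Suppose a user tries a poor model and the noise makes it look excellent. Her score becomes negative and stays frozen while she waits. If her only competitor has accurate observations, she may wait for the entire horizon.

**Challenges.** The argument in [5] is the only earlier one for (1) that we know. It has three gaps.

**(Noise)** It places the score between the regret and twice the confidence width. Observation noise can break both inequalities.

**(Timing)** It bounds the average width by the width of the model about to be trained. The scheduler, however, compares scores from earlier models, whose widths and costs differ.

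**(Initialization)** The first scores come from an initialization step whose information gain is absent from $I_i$.

**Summary of Technical Contributions.**

**C1. (A Short Proof)** We prove (1) after one amendment for each gap (Theorem 3). The probabilistic work is done once, without reference to a scheduler. The multi-tenant argument is then a few deterministic lines, and it needs no independence between users. The same lemma gives a round-robin bound (Theorem 2).

**C2. (The Original Scheduler)** With zero prior means, exact observations, and initialization counted, the original scheduler satisfies the zero-noise form of (1). With noise, it satisfies a weaker bound with a linear term (Theorem 4).

**C3. (Counterexamples)** We show that omitting any one amendment makes (1) false.

**Limitations and Future Work.** Theorem 3 concerns an amended algorithm. The counterexample for our second amendment uses nonzero prior means, and we do not settle whether that amendment can be dropped for zero means. We do not analyze the Hybrid scheduler of [5].

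**Overview.** Section 2 treats one user, and Section 3 treats the schedulers. Section 4 gives the counterexamples, Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendix.

## 2. Single-tenant Model Selection

**Problem Formulation.** We use the Gaussian model underlying the proofs in [5]. User $i$ has $K^i$ arms with costs $c^i_k>0$ and qualities $f^i\sim\mathcal N(\mu_0^i,\Sigma^i)$, where $\Sigma^i(k,k)\le1$. Playing arm $k$ returns $f^i(k)$ plus independent $\mathcal N(0,(\sigma^i)^2)$ noise.

Let $K^*=\max_iK^i$ and $\sigma^*=\max_i\sigma^i$. Let $c^*$ and $c_*$ be the largest and smallest costs, and put $\kappa=\sqrt{c^*/c_*}$. We assume $K^*\ge2$, since otherwise there is no regret. Fix $T\ge 1$ and $\delta\in(0,1)$, and set

$$b_s=2\log\frac{\pi^2nK^*s^2}{6\delta}\quad(s\ge1),\qquad b_0=b_1,\qquad \beta_s=c^*b_s,\qquad\beta^*=\beta_T .$$

We omit the superscript $i$ when the user is clear.

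### 2.1 Cost-aware GP-UCB

Number a user's own plays $s=0,1,2,\dots$. Let $\mu_s(k)$ and $\sigma_s(k)$ be the posterior mean and standard deviation of $f(k)$ just before play $s$. For $s\ge1$, she plays the arm $a_s$ attaining

$$B_s=\max_k\Big\{\mu_s(k)+\sqrt{\beta_s/c_k}\;\sigma_s(k)\Big\},$$

at price $p_s=c_{a_s}$. Ties go to the lowest index. She observes $y_s=f(a_s)+\varepsilon_s$ and has regret $r_s=\max_kf(k)-f(a_s)$.

Play $0$ is the initialization. Algorithm 2 of [5] calls the cost-oblivious routine for this step, and we keep it cost-oblivious when costs differ. Thus $a_0$ and $B_0$ are defined by the same formula with every $c_k$ replaced by $c^*$, and we put $p_0=c^*$.

**Scores.** Write $U_s=\min_{u\le s}B_u$. The recursion in line 6 of [5, Algorithm 2] unrolls to the score $\tilde\sigma_s=U_s-y_s$. We replace the observation by a lower confidence bound:

$$g_s=U_s-\ell_s,\qquad \ell_s=\max_{u\in\{s,s+1\}}\big\{\mu_u(a_s)-\sqrt{b_u}\,\sigma_u(a_s)\big\}.$$

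This score is available as soon as $y_s$ is observed. Without noise, it equals $\tilde\sigma_s$ on the event $E$ below.

**Theoretical Analysis.** Put $z_s=2\sqrt{c^*\beta^*}\,\sigma_s(a_s)$ and

$$I(N)=\frac{4c^*\beta^*}{\log(1+(\sigma^*)^{-2})}\sum_{s=0}^{N}\log\big(1+\sigma^{-2}\sigma_s^2(a_s)\big).$$

**Lemma 1.** *We always have $\sum_{s=0}^Nz_s^2\le I(N)$. Moreover, on an event $E$ of probability at least $1-\delta$, for every user and all $0\le s\le T$,*

$$0\le r_s\le U_s-f(a_s)\le g_s\le \frac{z_s}{\sqrt{c^*p_s}}.\tag{2}$$

*In particular, $p_sg_s\le z_s$ and $c^*g_s\le\kappa z_s$ on $E$.*

## 3. Multi-tenant Model Selection

### 3.1 Problem Formulation

Every user first makes play $0$. In each round $t=1,\dots,T$, one user makes her next play, whose price we call $C_t$. As in [5],

$$R_T=\sum_{t=1}^TC_t\sum_{i=1}^n\big(\text{regret of user $i$'s latest play at the end of round }t\big).$$

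Let $N_i$ be the number of rounds given to user $i$, so that $\sum_iN_i=T$. Let $I_i$ be her value of $I(N_i)$. This is the quantity $I_i([T(i)])$ of [5] with one extra summand, for $s=0$.

A user's plays depend only on her own observations. We may therefore generate each user's entire sequence in advance and regard the scheduler as interleaving these sequences. The single event $E$ then serves all schedulers.

### 3.2 Round-Robin GP-UCB

RoundRobin serves the users in cyclic order.

**Theorem 2.** *With probability at least $1-\delta$, RoundRobin satisfies*

$$R_T\le\kappa\sqrt{nT}\sum_{i=1}^n\sqrt{I_i}.$$

Apart from the initialization, this is Theorem 2 of [5] with a constant smaller by a factor of $\sqrt2$.

### 3.3 Greedy GP-UCB

**The Greedy Algorithm.** A user's current score is the score of her latest play.

> **Algorithm 1 (Greedy, amended).** Give every user play $0$. Then repeat the following *turn* until $T$ rounds have elapsed.
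>
> 1. By any rule, pick a user whose current score $m$ is at least the average current score.
> 2. Serve her once, and keep serving her while her score exceeds $m$.

The amendments to [5] are as follows.

- **(A1)** The score is $g_s$ instead of $\tilde\sigma_s$.
- **(A2)** A turn continues while the score exceeds its starting value. In [5], every turn is a single play.
- **(A3)** The sum defining $I_i$ includes play $0$.

If the rule picks a largest score, as every rule does for $n=2$, then (A2) changes nothing. A user whose score exceeds $m$ is then the unique maximizer and would be picked again. Amendment (A3) adds one bounded term to each user's sum of logarithms, so it does not affect the rates in $T$.

**Intuition.** During a turn, the waiting users have total regret at most $(n-1)m$. The score $m$ comes from an earlier play, but it is multiplied by the price of the current play. A user's starting scores never increase, so moving all her prices one play later can only increase this total. Each price then meets the score of its own play.

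**Theoretical Analysis.**

**Theorem 3.** *With probability at least $1-\delta$, for arbitrary costs and every rule in step 1, Algorithm 1 satisfies*

$$R_T\le n\sqrt T\,\sqrt{\sum_{i=1}^nI_i}.$$

*Without (A2), the bound holds with an extra factor $\kappa$. In particular, (A2) is unnecessary when all costs are equal.*

### 3.4 The Original Scheduler

Now drop (A1) and (A2), so that the score is $\tilde\sigma_s$ and every turn is a single play.

**Theorem 4.** *With probability at least $1-\delta$, the following hold for arbitrary costs and every rule.*

*(a) If $\bar\varepsilon$ is the largest absolute noise among the plays made, then*

$$R_T\le\kappa n\sqrt T\sqrt{\textstyle\sum_iI_i}+2(n-1)c^*T\bar\varepsilon .$$

*(b) If the prior means are zero and there is no noise, then (1) holds with $I_i=4c^*\beta^*P_i$. Here $P_i$ counts user $i$'s plays $0\le s\le N_i$ with $\sigma_s(a_s)>0$.*

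Part (b) is the zero-noise form of (1). Indeed, for fixed $v\ge0$, the ratio $\log(1+\sigma^{-2}v)/\log(1+\sigma^{-2})$ tends to $\mathbf 1[v>0]$ as $\sigma\to0$.

## 4. Counterexamples

Each example omits one amendment and keeps the other two. Users are independent and $\delta=1/10$. In each case, (1) fails with probability greater than $\delta$.

### 4.1 The Impact of Noise: Omitting (A1)

Take two users and unit costs. User 1 has two independent $\mathcal N(0,1)$ arms and noise level $\sigma^1=S$. User 2 has one $\mathcal N(0,1)$ arm and noise level $1/T$.

User 1 starts with arm 1 and has $B_0=\sqrt{b_0}$. The probability of

$$F=\{f^1(2)>f^1(1),\ \ y_0^1>\sqrt{b_0}+1\}$$

tends to $1/4$ as $S\to\infty$. Fix $S\ge1$ with $\mathbb P(F)>1/5$, and let $T\to\infty$. On $F$, her score is below $-1$.

Let $G$ be the event that user 2 has $U_s\ge f(1)$ and $\varepsilon_s\le1$ for all $0\le s\le T$. It is independent of $F$. By Lemma 1 and Chebyshev's inequality, $\mathbb P(G)\ge0.9-(T+1)/T^2$. On $G$, all these scores of user 2 are at least $-1$.

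On $F\cap G$, user 1 is therefore never served after initialization, and

$$R_T=T\big(f^1(2)-f^1(1)\big).$$

User 2 has posterior variances $1/(1+sT^2)$, so her sum of logarithms telescopes to $\log(1+(T+1)T^2)$. User 1 contributes one term. The right side of (1) is thus $O(\sqrt T\log T)$.

The probability that $|f^1(2)-f^1(1)|$ is $O(\log T/\sqrt T)$ tends to zero. Hence (1) fails with probability at least $0.18-o(1)$.

Here (A2) has no effect, and (A3) only enlarges the bound. **This example therefore refutes Theorem 3 of [5] as printed.**

### 4.2 The Impact of Costs: Omitting (A2)

Take $T=3$ and unit noise, and let $n\to\infty$. Users $3,\dots,n$ each have one arm of cost $1$ with $f\equiv0$, so their scores and their $I_i$ vanish.

Put $\Delta_1=n^{3/4}$ and $\Delta_2=n^{3/2}$. User $i\in\{1,2\}$ has two independent arms of variance $1$:

- arm 1 has prior mean $0$ and cost $1$;
- arm 2 has prior mean $-\Delta_i$ and cost $b_1/(1.2\Delta_i)^2$.

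For large $n$ we have $c^*=1$. On $E$, all qualities, posterior means, and lower confidence bounds involved lie within $O(\sqrt{\log n})$ of the corresponding prior means.

User $i$ starts with arm 1, whose index is $O(\sqrt{\log n})$ in absolute value throughout. The index of arm 2 is $(0.2+o(1))\Delta_i$ at play 1, so she plays it, halving its variance. At play 2 its index is $(1.2/\sqrt2-1+o(1))\Delta_i$, a negative multiple of $\Delta_i$, so she returns to arm 1.

Outside a further event of probability $o(1)$, her scores satisfy

$$1\le\sqrt{b_0}-f(1)\le g_0=O(\sqrt{\log n}),\qquad g_1=(1+o(1))\Delta_i .$$

Serve the users in the order $1,2,1$. This is allowed, as the following table shows.

| Round | Score of the chosen user | Average score |
|---|---|---|
| 1 | at least $1$ | $o(1)$ |
| 2 | at least $1$ | $O(n^{-1/4})$ |
| 3 | $(1+o(1))n^{3/4}$ | $O(n^{1/2})$ |

Round 3 has price $1$, while user 2 has regret $(1+o(1))n^{3/2}$. Only five plays have positive variance, so the right side of (1) is $O(n\sqrt{\log n})$. Hence (1) fails with probability at least $0.9-o(1)$.

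### 4.3 The Impact of Initialization: Omitting (A3)

Take $n=2$, $T=1$, unit costs, and common noise level $\eta\to0$. Let $f^i=(Z_i,-Z_i)$ with $Z_i\sim\mathcal N(0,1)$. Both users start with arm 1.

With probability $1/4$, both $Z_i$ are negative. Then $R_1\ge2\min_i|Z_i|$, whichever user is served. After play $0$, every posterior variance is at most $\eta^2$. Without the terms for $s=0$, the right side of (1) is therefore at most

$$2\sqrt{\frac{4b_1\log2}{\log(1+\eta^{-2})}}\longrightarrow0 .$$

Hence (1) fails with probability at least $1/4-o(1)$ for every scheduler.

## 5. Related Work

**Gaussian Process Bandits.** Lemma 1 is the standard finite-arm argument of Srinivas et al. [7, Lemmas 5.1, 5.2, and 5.4], with the cost scaling of [5]. We reprove it for completeness. Bounding regret by an upper confidence bound minus a lower one is familiar from best-arm identification [2, 3]. X. Li et al. [4] use such gaps to choose which context to query.

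**Multi-tenant Model Selection.** The objective, the above-average criterion, the form of (1), and the plan of averaging before applying Cauchy–Schwarz are due to [5]. Our additions are the turns, the use of Abel's summation by parts to align prices with scores, Theorem 4, and the counterexamples. Yu et al. [8] analyze multi-tenant GP-EI with exact observations and best-so-far regret, and obtain a different bound.

**Multi-task Bayesian Optimization.** Char et al. [1] choose tasks by Thompson sampling and bound simple regret. Sessa et al. [6] bound cumulative regret over all tasks when only one is queried per round. Their learner chooses a fresh action for every task in every round, and their regret is not weighted by cost, so the timing problem does not arise.

## 6. Conclusion

The Greedy regret bound of [5] is false as printed, but it holds with the same constant after three amendments. Once the scores bound the regrets, the multi-tenant analysis reduces to shifting each user's prices by one play.

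## Appendix: Proofs

### Proof of Lemma 1

For $v\in[0,1]$, concavity and $\sigma\le\sigma^*$ give $v\log(1+(\sigma^*)^{-2})\le\log(1+\sigma^{-2}v)$. Taking $v=\sigma_s^2(a_s)$ and summing proves the first claim.

Let $E$ be the event that $|f(k)-\mu_s(k)|\le\sqrt{b_s}\,\sigma_s(k)$ for all users, all arms, and all $s\ge0$. Given the user's first $s$ observations, $f(k)\sim\mathcal N(\mu_s(k),\sigma_s^2(k))$. For a standard normal $Z$ and $x\ge\sqrt2$,

$$\mathbb P(|Z|>x)\le\sqrt{2/\pi}\;x^{-1}e^{-x^2/2}\le0.6\,e^{-x^2/2}.$$

Since $b_s\ge2\log(\pi^2/3)>2$, the union bound gives

$$\mathbb P(E^c)\le0.6\,nK^*\sum_{s\ge0}e^{-b_s/2}=0.6\,(1+6/\pi^2)\,\delta<\delta .$$

On $E$ we have $\ell_s\le f(a_s)$. We also have $U_s\ge\max_kf(k)$, because $\beta_u/c\ge b_u$ for every $c\le c^*$. This gives all but the last inequality of (2). For the last,

$$g_s\le B_s-\mu_s(a_s)+\sqrt{b_s}\,\sigma_s(a_s)\le2\sqrt{\beta_s/p_s}\;\sigma_s(a_s)\le \frac{z_s}{\sqrt{c^*p_s}}.\qquad\square$$

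The remaining proofs take place on $E$.

### Proof of Theorem 2

Fix user $i$, and let $h_s$ count the rounds at whose end her latest play is $s$. Then $h_s\le n$ and $\sum_sh_s=T$, so $\sum_sh_s^2\le nT$. By Lemma 1 and Cauchy–Schwarz, her share of $R_T$ is at most

$$\sum_{s=0}^{N_i}h_sc^*g_s\le\kappa\sum_{s=0}^{N_i}h_sz_s\le\kappa\sqrt{nTI_i}.\qquad\square$$

### Proof of Theorem 3

Fix a user who is served in $N$ rounds. For $1\le s\le N$, let $m_s$ be her score at the start of the turn containing play $s$, and put $m_{N+1}=0$. A turn continues only while her score exceeds its starting value, and it ends at or below that value. Hence

$$m_s\le g_{s-1},\qquad m_1\ge m_2\ge\dots\ge m_{N+1}.$$

During the turn, the other users' scores are frozen and sum to at most $(n-1)m_s$. Scores bound regrets, so the round of play $s$ contributes at most $p_sg_s+(n-1)p_sm_s$ to $R_T$.

Since $p_0=c^*$, summation by parts gives

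$$\sum_{s=1}^N(p_s-p_{s-1})\,m_s=\sum_{s=1}^N(p_s-c^*)(m_s-m_{s+1})\le0 .$$

Thus $\sum_{s=1}^Np_sm_s\le\sum_{s=1}^Np_{s-1}g_{s-1}$. Using $p_sg_s\le z_s$ and summing over users,

$$R_T\le\sum_{i=1}^n\sum_{s=1}^{N_i}z^i_s+(n-1)\sum_{i=1}^n\sum_{s=1}^{N_i}z^i_{s-1}.\tag{3}$$

Each double sum has $T$ terms, whose squares total at most $\sum_iI_i$. By Cauchy–Schwarz, each is at most $\sqrt{T\sum_iI_i}$. This proves (1).

Without (A2), the round of play $s$ contributes at most

$$c^*g_s+(n-1)c^*g_{s-1}\le\kappa\big(z_s+(n-1)z_{s-1}\big),$$

so (3) holds with an extra factor $\kappa$. $\square$

### Proof of Theorem 4

(a) By (2), every play made satisfies $r_s-\bar\varepsilon\le\tilde\sigma_s\le g_s+\bar\varepsilon$. When a user is picked for play $s$, the others therefore have total regret at most

$$(n-1)(\tilde\sigma_{s-1}+\bar\varepsilon)\le(n-1)(g_{s-1}+2\bar\varepsilon).$$

This adds at most $2(n-1)c^*\bar\varepsilon$ per round to the last estimate in the proof of Theorem 3.

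(b) The proof of (2) remains valid without noise, and now gives $0\le r_s\le\tilde\sigma_s$. Every regret is at most $2\sqrt{b_0}$, since $|f(k)|\le\sqrt{b_0}$.

Call play $s$ *certain* if $\sigma_s(a_s)=0$. For such a play $B_s=f(a_s)=y_s$, so its score and regret vanish. In the round of a user's play $s$, she has no regret if that play is certain. The others have no regret if her play $s-1$ is certain, because her zero score is then at least the average of nonnegative scores.

With $P=\sum_iP_i$, each of these two conditions fails in at most $\min(T,P)$ rounds. Therefore

$$R_T\le2nc^*\sqrt{b_0}\,\min(T,P)\le n\sqrt T\sqrt{4c^*\beta^*P}.\qquad\square$$
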